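# The exact detection boundary for functional sliced average variance estimation with many slices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced average variance estimation (SAVE) looks for directions along which the conditional variance of a predictor depends on the response. We determine how weak such a direction can be before no test can detect it. The predictor is a Gaussian process with eigenvalues asymptotic to $\lambda_0j^{-\alpha}$, and the direction lies in an ellipsoid of smoothness $s$. The response falls in $H$ known equiprobable slices, over which the normalized change in variance is bounded but otherwise unknown. For $n^{1/(4s+2\alpha+1)}\ll H\le n$, we obtain the minimax boundary for testing no direction against one, including its constant. The boundary has order $(H/n^2)^{s/(8s+4\alpha+1)}$, and across it the limiting sum of error probabilities drops from one to zero. The optimal test needs no knowledge of the eigenfunctions. We also show that statistics of fixed order, such as the trace of the SAVE matrix with known covariance, need a polynomially larger signal to shift their mean by one null standard deviation.

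*AMS subject classification:* 62G10, 62H15

*Keywords:* Functional data; Minimax testing; Sliced average variance estimation; Spiked tensor model

## 1. Introduction

Sufficient dimension reduction replaces a random curve $X\in L_2[0,1]$ by a few linear scores without specifying how they act on the response. The model is

$$Y=g(\langle\beta_1,X\rangle,\ldots,\langle\beta_K,X\rangle,\epsilon).\tag{1}$$

Two standard methods are sliced inverse regression (SIR) [18], which uses the means of $X$ within slices of $Y$, and SAVE [4], which uses the covariances. Ferré and Yao [8] adapted SIR to curves. Lian and Li [21] introduced functional SAVE and allowed the number of slices to diverge. They left open the construction of better tests for $K$, which they expected to be especially difficult for SAVE, and the derivation of rates.

The optimality theory closest to these questions concerns first moments. Chen et al. [2] found the minimax estimation rate of functional SIR. Li and Hsing [19] constructed dimension tests based on it, and Lin et al. [22] studied SIR-based detection in sparse single-index models. Hilgert et al. [11] obtained minimax testing rates in the functional linear model. In fixed dimension, Li and Zhu [20] showed that the SAVE estimator is sensitive to the slice size. We are not aware of a published minimax lower bound for testing with functional SAVE.

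We consider the first step of dimension determination, $K=0$ against $K=1$, for Gaussian predictors and the alternatives described in Section 2. There are three results. First and foremost, we find the detection boundary with its exact constant when the slices are numerous. The lower bound applies to every test. Second, we show that our condition on the number of slices marks the point where slicing starts to affect the rate. Third, we show that statistics of fixed order, judged by their means and variances, fall short of the boundary by a power of $n$.

The proof compares the problem with a rank-one tensor of order four observed in Gaussian noise. Thresholds for that model under spherical or i.i.d. priors are due to Lesieur et al. [17], Chen [3] and Jagannath et al. [13]; see De and Kunisky [5] for inhomogeneous matrix models. We borrow Guerra's interpolation [9], its Bayesian form and the idea of channel universality [15], and the fixed-overlap argument of El Alaoui and Krzakala [6]. What is new is the connection with slicing, the solution of the resulting extremal problem over an ellipsoid, and a test that works uniformly over directions and links. The extremal problem differs from the one that gives the classical detection constants of Ermakov [7] and Ingster et al. [12].

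## 2. SAVE and the testing problem

We observe $n$ independent copies of $(X,Y)$. The predictor is centered Gaussian with injective covariance operator $\Gamma$, eigenfunctions $\phi_j$ and nonincreasing eigenvalues $\lambda_j$. We assume

$$j^\alpha\lambda_j\to\lambda_0\in(0,\infty),\qquad \alpha>1.$$

The response is the slice label and is uniform on $\{1,\ldots,H\}$, where $H$ may depend on $n$. Under the null law $P_0$, $X$ and $Y$ are independent. We write $(x\otimes y)z=\langle x,z\rangle y$.

Fix $s,R>0$ and $B\ge2$. Let $\mathcal P(\rho)$ consist of all laws with the above marginals for which some $\beta\in L_2[0,1]$ and $\theta\in\mathbb R^H$ satisfy the following conditions.

(i) $Y$ and $X$ are independent given $\langle\beta,X\rangle$, and $E(X|Y)=0$.

(ii) $\mathrm{Var}(X|Y=h)=\Gamma+\theta_h\,\Gamma\beta\otimes\Gamma\beta$, with $H^{-1}\sum_h\theta_h^2=1$ and $\max_h|\theta_h|\le B$.

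(iii) $\sum_jj^{2s}\langle\beta,\phi_j\rangle^2\le R^2$ and $\|\beta\|\ge\rho$.

Condition (i) is model (1) with one direction that SIR cannot see. Since $X$ is Gaussian, it forces the conditional variance to have the form in (ii), with $\sum_h\theta_h=0$. The normalization of $\theta$ fixes the length of $\beta$, which therefore measures the strength of the direction. Indeed, the SAVE operator of [21] is

$$\Gamma^{-1}E\big[(\Gamma-\mathrm{Var}(X|Y))\Gamma^{-1}(\Gamma-\mathrm{Var}(X|Y))\big]=\langle\beta,\Gamma\beta\rangle\,\Gamma\beta\otimes\beta,$$

and it has eigenvector $\beta$ with eigenvalue $\langle\beta,\Gamma\beta\rangle^2$.

The minimax risk is

$$r_n(\rho)=\inf\Big\{P_0^n(\text{reject})+\sup_{P\in\mathcal P(\rho)}P^n(\text{accept})\Big\},$$

where the infimum is over all tests, which may be randomized and may use $\Gamma$.

## 3. The detection boundary

Let $\ell(y)=y-\log(1+y)$. For $0\le x\le1$ put

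$$w(x)=Ax^\alpha(1-x^{2s}),\qquad f(x)=\frac{w(x)}{1-w(x)},$$

and let both vanish for $x>1$. Here $A>0$ is any number for which $\max w<1$ and

$$3\int_0^1wf=4\int_0^1\ell(f).\tag{2}$$

Lemma 1 in the Appendix shows that such a number exists. Set

$$I_0=\int_0^1wf,\qquad I_1=\int_0^1x^\alpha f,\qquad I_2=\int_0^1x^{\alpha+2s}f,$$

and define

$$D=\left(\frac{\lambda_0^4R^8I_0^3}{2I_2^4}\,\frac{n^2}{H}\right)^{1/(8s+4\alpha+1)},\qquad \rho_n=R\,(I_1/I_2)^{1/2}D^{-s}.\tag{3}$$

**Theorem 1.** *In the setting of Section 2, suppose $H\le n$ and $H/n^{1/(4s+2\alpha+1)}\to\infty$. Fix $0<\varepsilon<1$.*

(a) $r_n((1-\varepsilon)\rho_n)\to1$.

(b) $r_n((1+\varepsilon)\rho_n)\to0$. *This is achieved by the test of Section 4, which depends on $\Gamma$ only through $\alpha$ and $\lambda_0$.*

**Remark 1.** The theorem covers every $H$ between $n^{1/3}$ and $n$. This includes the numbers of slices used in Proposition 2 of [21], which exceed $n^{1/2}$.

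**Remark 2.** Suppose the label comes from cutting a continuous response at its population quantiles. Part (a) remains true when the response itself is observed, because its position within a slice can be taken independent of everything else. It thus also covers tests that slice at sample quantiles. Part (b) requires the population cut points.

**Remark 3.** Under our least favorable prior, the coordinates $\lambda_j^{1/2}\langle\beta,\phi_j\rangle$ have variances proportional to $f(j/D)$. In the classical inverse detection problem [12], their squares are proportional to $w(j/D)$, and the amplitude of $w$ does not affect the shape. Here it does, and (2) selects it.

With fewer slices, the order of the boundary does not depend on $H$.

**Proposition 1.** *In the setting of Section 2, suppose $2\le H=O(n^{1/(4s+2\alpha+1)})$. Then $r_n(\rho)\to1$ if $\rho\,n^{s/(4s+2\alpha+1)}\to0$, and $r_n(\rho)\to0$ if $\rho\,n^{s/(4s+2\alpha+1)}\to\infty$.*

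## 4. An optimal test in finite dimension

We write $u\cdot v$ and $|u|$ for the Euclidean inner product and norm. Define

$$q=2s+\alpha,\qquad a=\frac{\lambda_0R^2}{I_2D^{q+1}},\qquad m=aDI_0,\qquad \delta=\frac{nm^2}{H},\qquad \xi(x)=\frac{n^2x^4}{8H}.$$

By (3), $\delta^2=2I_0D/H$, which tends to zero under the assumptions of Theorem 1. Let $n_0=\lceil n\max(\delta^{1/2},1/\log n)\rceil$.

*Step 1.* Compute the sample covariance operator $\widehat\Gamma$ of the first $n_0$ curves, with eigenpairs $(\widehat\lambda_j,\widehat\phi_j)$. Let $d$ be the number of eigenvalues above $\mu=\lambda_0D^{-\alpha}$, and put $\Phi_1x=(\widehat\lambda_j^{-1/2}\langle x,\widehat\phi_j\rangle)_{j\le d}$.

*Step 2.* Let $\widehat S$ be the second moment matrix of $\Phi_1X$ over the next $n_0$ curves, and put $\Phi=\widehat S^{-1/2}\Phi_1$.

*Step 3.* Retain a Poisson number, with mean $n-3n_0$, of the remaining observations. Enough are available with probability tending to one; otherwise accept. Put $Z_i=\Phi X_i$ and $y_u(z)=(u\cdot z)^2-|u|^2$. For $u\in\mathbb R^d$ let

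$$T_h(u)=\frac18\sum_{i\ne j:\ Y_i=Y_j=h}y_u(Z_i)\,y_u(Z_j),$$

and let $\bar T_h(u)$ be $T_h(u)$ clipped to $[-1,1]$. For a measure $\nu$ on $\mathbb R^d$ define

$$\Lambda(\nu)=\log\int\exp\Big\{\sum_h\bar T_h(u)-\tfrac12\xi(|u|^2)\Big\}\,d\nu(u).$$

*Step 4.* Let $\nu_*$ be uniform on the sphere $|u|^2=m$. Split $\{1,\ldots,d\}$ into $J$ consecutive blocks of nearly equal size. For each $r\in[0,\infty)^J$ whose entries are multiples of $\sqrt m/J$ and which satisfies $|r|^2\le C_0m$, let $\nu_r$ be the product of the uniform laws on the spheres of radii $r_1,\ldots,r_J$ in the blocks. Reject if

$$\max\{\Lambda(\nu_*),\ \max_r\Lambda(\nu_r)\}>\varepsilon I_0D/8.$$

The constants $C_0$ and $J$ are chosen in the proof and do not depend on $n$. The number of measures is therefore bounded.

## 5. Statistics of low order

The tests suggested in [21] use sums of eigenvalues. Let $\mathcal T_k$ be the class of statistics $\sum_{|S|\le k}T_S$, where $T_S\in L_2(P_0^n)$ depends on all the labels but only on the curves $X_i$, $i\in S$. When $\Gamma$ is known and used in place of $\widehat\Gamma$, the sum of all eigenvalues of the sample SAVE matrix belongs to $\mathcal T_4$, for any fixed basis. The next theorem uses the low-degree criterion of [1,16].

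**Theorem 2.** *In the setting of Section 2, let $2\le H\le n$, and let $k\ge1$ possibly depend on $n$.*

(a) *If $\rho=o\big(\{H/(kn^2)\}^{s/(8s+4\alpha+2)}\big)$, there are mixtures $\bar P$ of laws $P^n$, $P\in\mathcal P(\rho)$, such that*

$$|E_{\bar P}T-E_0T|\le o(1)\,\{\mathrm{Var}_0(T)\}^{1/2}\quad\text{uniformly in }T\in\mathcal T_k.$$

(b) *If $\rho/(H/n^2)^{s/(8s+4\alpha+2)}\to\infty$ and $\Gamma$ is known, thresholding a statistic in $\mathcal T_2$ makes both errors tend to zero, uniformly over $\mathcal P(\rho)$.*

**Remark 4.** By part (a), a shift of one null standard deviation at radius $\rho_n$ requires $k$ to be at least of order $D$. This is a statement about moments, and does not bound power or running time. For Brownian motion and $s=1$, the boundary has order $n^{-1/9}$ with few slices and $(H/n^2)^{1/17}$ with many. The rate in Theorem 2 for fixed $k$ is $(H/n^2)^{1/18}$.

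## 6. Conclusion and discussion

For Gaussian predictors and the alternatives of Section 2, Theorem 1 gives the exact limit to improving the first dimension test of functional SAVE when the slices are numerous. Unknown eigenfunctions and unknown higher conditional moments cost nothing, even in the constant.

Several questions remain. We have not found the constant when $H$ is of the same order as $D$, and we have not treated the later tests of $K$ against $K+1$. The optimal test involves integrals of growing dimension, and we do not know whether a polynomial-time test attains its rate.

## Appendix. Proofs

The letter $C$ stands for constants that do not depend on $n$, and all remainders are uniform over the alternatives. Until the end of the proof of Theorem 1 we work under its assumptions. Then $D$ grows at least as a power of $n$, $D=o(n^{1/(2q+1)})$ and $m\asymp D^{-q}$. By (3),

$$\xi(x)=\frac{DI_0}{4}\Big(\frac xm\Big)^4,\qquad \xi^*(\gamma):=\sup_x\{\gamma x-\xi(x)\}=\frac34DI_0\,(a|\gamma|)^{4/3}.\tag{4}$$

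We use three standard facts.

**(F1)** Let $v$ have a compactly supported prior. Observe $\sqrt t\,V(v)$ in standard Gaussian noise, where $V$ is continuous, possibly with other data that are conditionally independent given $v$. The Kullback–Leibler divergence of the mixture from the null law has $t$-derivative
$$\tfrac12E|E(V(v)|\text{data})|^2=\tfrac12E\,V(v)\cdot V(v'),$$
where $v'$ is a posterior draw. This derivative is nondecreasing in $t$. This is the I-MMSE identity [10].

**(F2)** Let $G_0,G_1$ be independent centered Gaussian fields, and let $\Delta$ be the covariance of $G_1$ minus that of $G_0$. Gaussian integration by parts gives
$$\frac{d}{dt}E\log\int e^{\sqrt tG_1+\sqrt{1-t}G_0}d\nu=\tfrac12E\{\Delta(u,u)-\Delta(u,u')\},$$
where $u,u'$ are independent draws from the normalized tilted measure. If half the variance is subtracted in the exponent, the term $\Delta(u,u)$ disappears.

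**(F3)** For i.i.d. centered $x_i$, the elementary symmetric polynomials satisfy $\|e_l(x_1,\ldots,x_N)\|_4\le(C\sqrt N\|x_1\|_4)^l$. This follows by induction from Burkholder's inequality, since $e_l=\sum_ix_ie_{l-1}(x_1,\ldots,x_{i-1})$.

The first lemma solves the extremal problem.

**Lemma 1.** *Equation (2) has a solution with $\max w<1$. For any such solution,*
$$\int_0^1\ell(tf)\le\tfrac34I_0t^{4/3}\quad\text{for all }t\ge0,$$
*with equality at $t=1$.*

**Proof.** As $A\downarrow0$, the ratio $\int wf/\int\ell(f)$ tends to 2. As $\max w\uparrow1$, we have $\int f\to\infty$, because the maximum is smooth and interior. Since $wf=f-w$ and $\int\log(1+f)\le\log(1+\int f)$, the ratio then tends to 1. It therefore takes the value $4/3$.

The function $w=Ax^{\alpha-1}(x-x^{1+2s})$ is strictly log-concave on $(0,1)$. Put $\omega=e^{-r}\max w$, and let $S(r)$ be the length of the interval $\{w>\omega\}$. On $(0,\infty)$, $S$ is smooth and concave, with $S'>0$.

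Let $M(u)=e^{4u/3}\,\mathrm{Leb}\{f>e^u\}$. At $u=\log\{\omega/(1-\omega)\}$, which decreases in $r$, we have
$$M'(u)=e^{4u/3}\{\tfrac43S-(1-\omega)S'\}.$$
The expression in braces has $r$-derivative $(\frac43-\omega)S'-(1-\omega)S''>0$. Also $M$ vanishes at $-\infty$ and for $u\ge\log\max f$. Hence $M'$ changes sign once, from positive to negative, at some $u_0$.

We finish with a variation-diminishing argument [14]. The kernel $k(u)=e^{2u/3}/(1+e^u)$ is log-concave, and integration over level sets gives
$$W(z):=e^{-4z/3}\int_0^1\ell(e^zf)=\int k(z+u)M(u)\,du.$$
Since $\ell'(f)=w$, equation (2) says that $W'(0)=0$, that is, $\int kM'=0$. Consequently
$$W'(z)=-\int\Big\{\frac{k(z+u)}{k(u)}-\frac{k(z+u_0)}{k(u_0)}\Big\}k(u)M'(u)\,du.$$
The ratio $k(z+u)/k(u)$ decreases in $u$ when $z>0$ and increases when $z<0$. Thus $zW'(z)\le0$, and $W(z)\le W(0)=\frac34I_0$. □

By the *tensor observation of strength $t$* we mean $\{tn^2/(8H)\}^{1/2}v^{\otimes4}$ plus an array of independent standard normal variables. Let $G$ be a centered Gaussian field with covariance $\xi(u\cdot u')$. When $v\sim\pi$, the divergence of this observation from pure noise is
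$$\mathcal K_\pi(t)=E\log\int\exp\{\sqrt t\,G(u)+t\xi(u\cdot v)-\tfrac t2\xi(|u|^2)\}\,d\pi(u).$$

**Lemma 2.** (a) *For any compactly supported $\pi$ and any $\gamma\ge0$,*
$$2\mathcal K_\pi(1)\ge\sum_j\ell(\gamma E_\pi v_j^2)-\xi^*(\gamma).$$

(b) *Fix $0<\eta<1$ and put $p_j=(1-\eta)af(j/D)$ for $j\le D$. Let $\pi$ be $N(0,\mathrm{diag}(p_j))$ conditioned on an event of probability at least $1/2$ on which $|v|^2\le Cm$. Then $\mathcal K_\pi((1-\eta)^{-4})=o(D)$.*

**Proof.** (a) Observe the tensor at strength $t$, together with $\{(1-t)\gamma\}^{1/2}v$ in standard Gaussian noise. By (F1), the divergence has derivative
$$\tfrac12E\{\xi(v\cdot v')-\gamma\,v\cdot v'\}\ge-\tfrac12\xi^*(\gamma).$$
At $t=0$ it equals $\frac12\gamma E|v|^2$ minus a mutual information. The latter is at most $\frac12\sum_j\log(1+\gamma Ev_j^2)$, by the Gaussian capacity bound. Integrate over $0\le t\le1$.

(b) Put $\zeta=(1-\eta)^{-4}\xi$, so that $\zeta^*(\gamma)=\xi^*((1-\eta)\gamma)$. Fix $N$ and divide $[-Cm,Cm]$ into $N$ equal intervals. Let $\mathcal Z_l$ be the part of the integral defining $\mathcal K_\pi$ where $u\cdot v$ lies in the $l$th interval. Parts of measure zero are omitted.

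Let $\gamma$ be the value of $\zeta'$ at the midpoint of that interval. Then $a|\gamma|\le C$, and on the interval
$$\zeta(x)\le\gamma x-\zeta^*(\gamma)+CD/N^2.$$
Given $v$, use the second form of (F2) to replace the field of covariance $\zeta(u\cdot u')$ by $|\gamma|^{1/2}z\cdot u$, with $z$ standard normal. Since $\zeta(x)-|\gamma|x\ge-\zeta^*(\gamma)$, this costs at most $\frac12\zeta^*(\gamma)$. Removing the restriction on $u$ gives
$$E(\log\mathcal Z_l|v)\le E_z\log\int e^{|\gamma|^{1/2}z\cdot u+\gamma u\cdot v-|\gamma||u|^2/2}d\pi(u)-\tfrac12\zeta^*(\gamma)+\frac{CD}{N^2}.$$
Since $\pi\le2N(0,\mathrm{diag}(p_j))$, the first term is at most
$$\log2+\frac12\sum_j\ell(|\gamma|p_j)+\frac12\sum_j\frac{\gamma^2p_j(v_j^2-p_j)}{1+|\gamma|p_j}.$$
By Riemann approximation, Lemma 1 and (4), $\sum_j\ell(|\gamma|p_j)\le\zeta^*(\gamma)+o(D)$. The last sum has $L_2(\pi)$ norm $O(\sqrt D)$, because $|\gamma|p_j\le C$. The Gaussian Poincaré inequality gives $\mathrm{Var}(\log\mathcal Z_l|v)\le CD$. Therefore
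$$0\le\mathcal K_\pi\le\log N+E\max_l\log\mathcal Z_l\le CD/N^2+O(N\sqrt D)+o(D).$$
Let $n\to\infty$ and then $N\to\infty$. □

**Proof of Theorem 1(a).** We construct a prior on the alternatives, show that a posterior draw is nearly orthogonal to the truth, and deduce that the likelihood ratio tends to one.

*The alternatives.* Let $U$ be standard normal. Let $\psi(x)$ be the multiple of $\min(x^2,\log n)-E\min(U^2,\log n)$ for which $E\psi(U)(U^2-1)=2$. Then $\psi$ is even, $|\psi|\le C\log n$, and $\psi(U)\to U^2-1$ in $L_4$. For a nonzero finite vector $v$ put
$$\beta_v=\sum_j\lambda_j^{-1/2}v_j\phi_j,\qquad g_v(X)=\tfrac12|v|^2\,\psi(\langle\beta_v,X\rangle/|v|).$$
Only even degrees occur in the Hermite expansion of $\psi$, and the part of degree above two has norm $o(1)$. Hence, uniformly,
$$\kappa(v,v'):=E_0\,g_vg_{v'}=(\tfrac12+o(1))(v\cdot v')^2.\tag{5}$$

For $\theta\in[-2,2]^H$ and $|v|^2\log n$ small, let $P_{\theta,v}$ have density $1+\theta_Yg_v(X)$ with respect to $P_0$. Under this law $Y$ is uniform. If $\sum_h\theta_h=0$, then $X\sim N(0,\Gamma)$, condition (i) holds, and
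$$\mathrm{Var}(X|Y=h)=\Gamma+\theta_h\Gamma\beta_v\otimes\Gamma\beta_v.$$

Take $\pi$ as in Lemma 2(b), with $\eta=\varepsilon/2$ and the conditioning event
$$\sum_jj^{2s}v_j^2/\lambda_j\le R^2,\qquad\|\beta_v\|^2\ge(1-\varepsilon)\rho_n^2,\qquad|v|^2\le2\sum_jp_j.$$
Before conditioning, the first two quantities have means asymptotic to $(1-\eta)R^2$ and $(1-\eta)\rho_n^2$. All three have relative variance $O(1/D)$. The event thus has probability tending to one.

Let the $\theta_h$ be independent random signs, with average $\bar\theta$. With probability tending to one, $P_{\theta-\bar\theta,v}$ belongs to $\mathcal P((1-\varepsilon)\rho_n)$, with $\beta=(1-\bar\theta^2)^{1/4}\beta_v$. Its chi-squared divergence from $P_{\theta,v}$ is at most $C\bar\theta^2m^2$. By Pinsker's inequality, the expected total variation distance between the two $n$-fold products is $O(\delta^{1/2})$. It therefore suffices to show that the mixture $P_1$ of the laws $P_{\theta,v}^n$ approaches $P_0^n$ in total variation.

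*Comparison with the tensor observation.* The labels have the same law under both measures, so we condition on them. Let $n_h$ be the slice counts and $t_h=n_h(n_h-1)H/n^2$. The indicators $1\{Y_i=Y_j\}$, $i<j$, are pairwise independent, and $\max_hn_h=O_p(n/H+\log n)$. We may therefore assume
$$\sum_ht_h\to1,\qquad\max_hn_hm^2\to0,$$
and hence $\max_ht_hD\to0$.

The likelihood ratio is $L=\int\prod_hL_h(v)\,d\pi(v)$, where
$$L_h(v)=\frac12\prod_{Y_i=h}(1+g_v(X_i))+\frac12\prod_{Y_i=h}(1-g_v(X_i)).$$
We have $E_0L_h(v)L_h(v')=\frac12\{(1+\kappa)^{n_h}+(1-\kappa)^{n_h}\}$. Also, $L_h-1$ is the sum of the elementary symmetric polynomials of positive even degree in the $g_v(X_i)$. Thus (5) and (F3) give
$$E_0L_h(v)L_h(v')=1+(1+o(1))\,t_h\xi(v\cdot v'),\qquad\|L_h(v)-1\|_4\le C(t_hD)^{1/2}.\tag{6}$$
The likelihood ratio of a tensor observation of strength $t_h$ also satisfies (6).

Suppose an observation satisfying (6) is added to other data, conditionally independent given $v$, whose posterior is $\nu$. Write $\nu(\cdot)$ for integration against $\nu$. By the chain rule, the divergence increases by the expectation of $E_0\{\nu(L_h)\log\nu(L_h)\}$. For $y\ge0$,
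$$|y\log y-(y-1)-\tfrac12(y-1)^2|\le C|y-1|^3.$$
The increase is therefore
$$\tfrac12t_hE\iint\xi(u\cdot u')\,d\nu(u)d\nu(u')+o(t_hD)$$
for either kind of observation. Replacing the slices by tensor observations, one at a time, changes the divergence by $o(D)$ in total.

Now supplement the sample by a tensor observation of strength $t'=(1-\eta)^{-4}-\sum_ht_h$, which stays away from zero. By the replacement argument and Lemma 2(b), the supplemented sample has divergence $o(D)$. By (F1), this divergence is at least $\frac12t'E\xi(v\cdot v')$, where $v'$ is a posterior draw given the sample alone. It follows from (4) that
$$v\cdot v'/m\to0\quad\text{in probability}.\tag{7}$$

*Total variation.* Let $E_1$ denote expectation over $v\sim\pi$ and the sample generated from it. For a small constant $b>0$, define
$$L'=\int_{|u\cdot v|\le bm}\prod_hL_h(u)\,d\pi(u).$$
By (7), $L'/L\to1$ in probability. By (6),
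$$E_1L'\le E\big[e^{2\xi(u\cdot v)}1\{|u\cdot v|\le bm\}\big],$$
where now $u$ and $v$ are independent with law $\pi$.

Put $Q=\sqrt D\,u\cdot v/m$. Since $p_j\le Cm/D$, Bernstein's inequality gives $P(|Q|>x)\le Ce^{-x^2/C}$ for $x\le\sqrt D$. The exponent $2\xi(u\cdot v)=I_0Q^4/(2D)$ tends to zero in probability, and it is at most $I_0b^2Q^2/2$ on the indicated event. For small $b$, uniform integrability gives $\limsup E_1L'\le1$.

Since $E_1L^{-1}=1$,
$$E_1(\sqrt{L'}-L^{-1/2})^2=E_1L'+1-2E_1\sqrt{L'/L}\to0.$$
Together with $L'/L\to1$, this shows that $L\to1$ under $P_1$. The total variation distance $E_1(1-L^{-1})_+$ tends to zero. □

**Proof of Theorem 1(b).**

*The estimated coordinates.* The curves used in Steps 1 and 2 have the same law under all hypotheses. We have $\|\widehat\Gamma-\Gamma\|_{HS}=O_p(n_0^{-1/2})=o_p(\mu)$. Hence $d/D\to1$ and $\|\Phi_1\Gamma\Phi_1^*-I\|\to0$ in probability. Put $\Sigma=\Phi\Gamma\Phi^*$. The usual bound for Wishart matrices gives
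$$\|\Sigma-I\|=O_p\big((D/n_0)^{1/2}\big)=o_p(m),\qquad\|\widehat S-I\|=o_p(1),$$
where we used $m^2\asymp D/(\delta n)$. We condition on these curves and treat the $o_p$ bounds as deterministic.

Put $v=\Phi\Gamma\beta$ and $w_j=w(j/D)$. We claim that, for fixed $C_0$ and large $n$,
$$|v|^2\le C_0m\quad\Longrightarrow\quad\sum_jw_jv_j^2\ge(1+\varepsilon)m.\tag{8}$$
Let $F(\lambda)=\{1-(\mu/\lambda)^{2s/\alpha}\}_+$, with $F(0)=0$. Uniformly in $j\le d$,
$$A\mu F(\widehat\lambda_j)/\widehat\lambda_j=w\big((\mu/\widehat\lambda_j)^{1/\alpha}\big)=w_j+o(1).$$
Since $|\Phi_1\Gamma\beta-v|=o(|v|)$, it follows that
$$\sum_jw_jv_j^2=A\mu\|F(\widehat\Gamma)^{1/2}\widehat\Gamma^{-1}\Gamma\beta\|^2+o(m),$$
where the inverse acts only on eigenvalues above $\mu$. The squared norm equals $\langle\beta,F(\widehat\Gamma)\beta\rangle+o(\|\beta\|^2)$.

The function $F$ has Lipschitz constant $C/\mu$, so $\|F(\widehat\Gamma)-F(\Gamma)\|_{HS}=o(1)$. Also $F(\lambda_j)\ge1-(j/D)^{2s}-o(1)$ uniformly in $j$. Therefore
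$$\sum_jw_jv_j^2\ge A\mu\{(1-o(1))\|\beta\|^2-R^2D^{-2s}\}-o(m).$$
Finally, $A(I_1-I_2)=I_0$ gives $A\mu(\rho_n^2-R^2D^{-2s})=m$. As $\|\beta\|^2\ge(1+\varepsilon)^2\rho_n^2$, this proves (8).

*Moments of the slice statistics.* We may treat the slices as independent Poisson samples of mean size $c=(n-3n_0)/H\ge1/2$. Put $\sigma^2=\langle\beta,\Gamma\beta\rangle$, $U=\langle\beta,X\rangle/\sigma$ and $e=v/\sigma$. Then $Z=Ue+Z^\perp$, where $Z^\perp\sim N(0,\Sigma-ee^T)$ is independent of $(U,Y)$. In particular $|e|^2\le2$. Under the null, the calculations below hold with $e=v=0$.

Write $E_h$ for expectation given $Y=h$, and set
$$M_h=1+E_hU^8,\qquad k_h=E_h(U^4-6U^2+3).$$
Since $U$ is standard normal, $\sum_hk_h=0$, and Jensen's inequality gives $\sum_h(M_h^2+k_h^2)\le CH$.

Consider $u,u'$ in $\mathcal U=\{u:|u|^2\le Cm,\ |u\cdot v|\le Cm\}$, for any fixed $C$. Expanding in Hermite polynomials and using $E_h(U^2-1)=\theta_h\sigma^2$, we find
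$$E_hy_u=\theta_h(u\cdot v)^2+o(m^2),$$
$$E_hy_uy_{u'}=2(u\cdot u')^2+k_h(u\cdot e)^2(u'\cdot e)^2+o(m^2).$$
Also $E_hy_u^4\le Cm^4M_h$. Center $y_u$ and apply (F3) conditionally on the slice size. Since $cm^2\sim\delta$,
$$\|T_h(u)\|_4\le CM_h^{1/2}(\delta+\delta^{3/2}+\delta^2).$$
As $H\delta^2\asymp D$, this yields
$$\sum_h\sup_{\mathcal U}ET_h^2=O(D),\qquad\sum_h\sup_{\mathcal U}E|T_h|^3=o(D).\tag{9}$$

The Poisson moment formulas give $8ET_h(u)=c^2(E_hy_u)^2$ and
$$64\,\mathrm{Cov}(T_h(u),T_h(u'))=2c^2(E_hy_uy_{u'})^2+4c^3(E_hy_u)(E_hy_{u'})(E_hy_uy_{u'}).$$
The last term sums over $h$ to $O(H\delta^3)=o(D)$. By (9), clipping changes the summed means and covariances by $o(D)$. Using $\sum_hk_h=0$, we obtain
$$\sum_hE\bar T_h(u)=\xi(u\cdot v)+o(D),\tag{10}$$
$$\sum_h\mathrm{Cov}(\bar T_h(u),\bar T_h(u'))=\xi(u\cdot u')+\chi(u)\chi(u')+o(D),\tag{11}$$
where $\chi(u)=(c^2\sum_hk_h^2/32)^{1/2}(u\cdot e)^4$.

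*The type I error.* Since $|\bar T_h|\le1$,
$$\log Ee^{\bar T_h}\le E\bar T_h+\tfrac12\mathrm{Var}(\bar T_h)+CE|\bar T_h|^3.$$
Under the null, $v=0$ and $\chi=0$. So (9)–(11) give $Ee^{\Lambda(\nu)}\le e^{o(D)}$ for each measure in Step 4. By Markov's inequality, the rejection probability tends to zero.

*A lower bound for $\Lambda$.* Let $\nu$ be a nonzero finite measure on $\mathcal U$. Deleting slice $h$ changes $\Lambda(\nu)$ by $\log\nu'(e^{\bar T_h})$, where $\nu'$ is a probability measure independent of that slice. The Efron–Stein inequality and (9) give $\mathrm{Var}\,\Lambda(\nu)=O(D)$.

Let $V$ be a field that is bounded by one, or is Gaussian with second moments at most one. For a fixed probability measure $\nu'$,
$$E\log\nu'(e^V)=E\nu'(V)+\tfrac12E\{\nu'(V^2)-\nu'(V)^2\}+O(\sup_uE|V(u)|^3).$$
Indeed, the third derivative of $t\mapsto\log\nu'(e^{tV})$ is at most $8\nu'(|V|^3e^{tV})e^{-t\nu'(V)}$ in absolute value. In the Gaussian case its expectation is bounded by Hölder's inequality.

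We can therefore replace the $\bar T_h$ in turn by Gaussian fields with the same means and covariances. By (9), this changes $E\Lambda(\nu)$ by $o(D)$. The remainders in (10) and (11) contribute $o(D)$, the latter by (F2). The term $\chi(u)\chi(u')$ is the covariance of an independent centered field, and Jensen's inequality shows that removing it cannot increase the expectation. Hence
$$\Lambda(\nu)\ge\mathcal F(\nu,v)-o_p(D),\tag{12}$$
where
$$\mathcal F(\nu,v)=E\log\int e^{G(u)+\xi(u\cdot v)-\xi(|u|^2)/2}\,d\nu(u).$$
It remains to find a measure in Step 4, or a restriction of one, that is supported on $\mathcal U$ and has $\mathcal F\ge\varepsilon I_0D/4$.

*The case $|v|^2>C_0m$.* Put $b=\sqrt{C_0}/4$, and let $\nu$ be the restriction of $\nu_*$ to the band $bm\le u\cdot v\le2bm$. On this band, the cosine between $u$ and $v$ ranges over $[t,2t]$, where $t=b\sqrt m/|v|<1/4$. Since $|v|^2\le2\lambda_1R^2$, we have $t\ge D^{-C}$. For large $n$, the band has mass at least $\frac t2(3/4)^{d/2}\ge e^{-D}$. Jensen's inequality and (4) give
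$$\mathcal F(\nu,v)\ge-D+\tfrac14DI_0(b^4-\tfrac12).$$
Fix $C_0$ so that the right side exceeds $\varepsilon I_0D/4$, and note that $\Lambda(\nu_*)\ge\Lambda(\nu)$.

*The case $|v|^2\le C_0m$.* Shrink each block of $v$ until its norm is a multiple of $\sqrt m/J$. Call the result $v'$ and its vector of block norms $r$. Then $|v-v'|\le(m/J)^{1/2}$, so
$$\mathcal F(\nu_r,v)\ge\mathcal F(\nu_r,v')-CD/\sqrt J.$$
Both $\nu_r$ and the law of $G$ are invariant under rotations within blocks. Thus $\mathcal F(\nu_r,v')=\mathcal K_{\nu_r}(1)$.

Put $p_j'=\int u_j^2\,d\nu_r$. Since $w$ is Lipschitz, (8) gives
$$\sum_jw_jp_j'\ge(1+\varepsilon)m-Cm/\sqrt J.$$
With $f_j=f(j/D)$, convexity gives $\ell(y)\ge\ell(f_j)+w_j(y-f_j)$. Apply Lemma 2(a) with $\gamma=1/a$ to obtain
$$2\mathcal K_{\nu_r}(1)\ge D\int_0^1\ell(f)-DI_0+\frac1a\sum_jw_jp_j'-\xi^*(1/a)-o(D).$$
By (2) and (4), $D\int\ell(f)=\xi^*(1/a)$. Since $m/a=DI_0$,
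$$\mathcal F(\nu_r,v)\ge\tfrac12\varepsilon I_0D-CD/\sqrt J-o(D).$$
The constant $C$ does not depend on $J$. Choose $J$ large and apply (12). □

**Proof of Theorem 2.** (a) Let $d=\lfloor(R/\rho)^{1/s}/2\rfloor$. Put $v_j=\pm\rho(\lambda_j/d)^{1/2}$ for $d<j\le2d$, with independent signs, and $v_j=0$ otherwise. Independently, let the pairs $(\theta_{2l-1},\theta_{2l})$ be $\pm(1,-1)$ with independent signs. Put $\theta_H=0$ if $H$ is odd, and rescale $\theta$ to have mean square one.

Since $|v|^2\log n\to0$, the laws $P_{\theta,v}$ constructed above belong to $\mathcal P(\rho)$ for large $n$, and (5) holds. For two independent draws, $v\cdot v'$ is sub-Gaussian with variance proxy $Cd^{-2q-1}$, and $\tau=\theta\cdot\theta'/H$ is sub-Gaussian with variance proxy $C/H$.

Expand the mixture likelihood ratio $L=E_{\theta,v}\prod_i(1+\theta_{Y_i}g_v(X_i))$ over subsets of observations. The terms are mutually orthogonal under the null, and those with more than $k$ curves are orthogonal to $\mathcal T_k$. The projection of $L-1$ on $\mathcal T_k$ therefore has squared norm
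$$\sum_{l=1}^k\binom nlE\tau^l\,E\kappa^l\le\sum_{l=1}^k\Big(\frac{Cn}l\Big)^l\Big(\frac{Cl}H\Big)^{l/2}\Big(\frac{Cl}{d^{2q+1}}\Big)^l\le\sum_{l\ge1}\Big(\frac{Cn\sqrt{k/H}}{d^{2q+1}}\Big)^l.$$
This tends to zero by the assumption on $\rho$. The Cauchy–Schwarz inequality gives the claim.

(b) We may assume $\rho\le R$. Put $d=\lceil(2R/\rho)^{1/s}\rceil$,
$$Z=(\lambda_j^{-1/2}\langle X,\phi_j\rangle)_{j\le d},\qquad v=(\lambda_j^{1/2}\langle\beta,\phi_j\rangle)_{j\le d}.$$
Condition (iii) gives $|v|^2\ge\frac34\lambda_d\rho^2\ge d^{-q}/C$, and $E_h(ZZ^T-I)=\theta_hvv^T$. Consider
$$T=\sum_{i\ne j}1\{Y_i=Y_j\}\,\mathrm{tr}\{(Z_iZ_i^T-I)(Z_jZ_j^T-I)\}.$$
Its mean is $n(n-1)|v|^4/H$, with $v=0$ under the null.

The trace equals $(Z_i\cdot Z_j)^2-|Z_i|^2-|Z_j|^2+d$. Given $Y_i=Y_j=h$, its second moment is at most $Cd^2M_h^2$, with $M_h$ as above. Hoeffding's variance formula gives
$$\mathrm{Var}(T)\le C(n^2d^2/H+n^3|v|^4/H^2).$$
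By assumption, $n|v|^4/(d\sqrt H)\to\infty$ uniformly over the alternatives. Reject when $T$ exceeds half the infimum of its means over $\mathcal P(\rho)$, and apply Chebyshev's inequality. □

**Proof of Proposition 1.** For the lower bound, use the prior from Theorem 2(a). Since $|\tau|\le1$ and $nd^{-2q-1}\to0$,
$$E_0L^2=E(1+\tau\kappa)^n\le E\exp\{n(v\cdot v')^2\}\to1.$$

For the upper bound, take $d,Z,v$ as in Theorem 2(b), and consider the largest operator norm
$$\max_{\sigma\in\{-1,1\}^H}\Big\|\sum_i\sigma_{Y_i}(Z_iZ_i^T-I)\Big\|.$$
Under the null it is $O_p(\{n(d+H)\}^{1/2})$, by Bernstein's inequality and a union bound over $\sigma$ and a $1/4$-net of the sphere.

Under an alternative, take $\sigma_h$ to be the sign of $\theta_h$ and evaluate the quadratic form at $v/|v|$. Its mean is at least $n|v|^2/B$, and its variance is at most $2n$. Since $d=o(n^{1/(2q+1)})$, we have $n|v|^4/(d+H)\to\infty$ uniformly. Chebyshev's inequality completes the proof. □
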